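# The Exact Cost of Quantizing Belief Propagation near the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random bit is copied down a $d$-ary tree through noisy edges of correlation $\theta$. To estimate it from the leaves, the nodes pass messages back toward the root, and each message may take only $L$ values. With real-valued messages, reconstruction is possible exactly when $d\theta^2>1$. With $L$ values, the threshold is known to move by an amount that lies between two powers of $L$.

We determine the tradeoff between accuracy and alphabet size in the critical window, including its constant. For every fixed degree above an absolute constant $d_0$, if $d\theta^2=1+\Delta/L^2$, the largest $\chi^2$-information that any $L$-valued algorithm retains about the root is
$$\frac{d}{d-1}\cdot\frac{(\Delta-\kappa)_++o(1)}{L^2},\qquad \kappa=\frac{\sqrt3\,\pi}{2},$$
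and the reconstruction threshold is $d\theta^2=1+(\kappa+o(1))/L^2$. Here $\kappa$ is the Panter–Dite constant of a Gaussian source. The converse allows a different randomized rule at every node.

A condition on the degree is necessary. For $d=2,3,4$, a node can align its quantizer with those of its children, and this strictly lowers the constant. For every $d\ge2$, the constant lies between $(1-1/d)\kappa$ and $\kappa$.

**Index Terms:** belief propagation, bounded memory, broadcasting on trees, Kesten–Stigum threshold, high-resolution quantization, dithering.

## I. Introduction

### A. Motivation and related work

Belief propagation (BP) is a basic inference algorithm for graphical models. Its behavior on trees underlies the analysis of community detection and of phylogenetic reconstruction. Its messages are real numbers, so any implementation must round them, and one would like to know how much statistical power this costs.

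Broadcasting on trees is the standard setting for this question. Write $\lambda=d\theta^2$. Kesten and Stigum [1] showed that the root can be reconstructed when $\lambda>1$, and Bleher, Ruiz and Zagrebnov [2] showed that it cannot when $\lambda\le1$. Evans, Kenyon, Peres and Schulman [3] conjectured that no recursive algorithm with a fixed finite alphabet reaches this threshold. Mossel [4] proved this for symmetric one-bit rules that are the same at all nodes.

Jain, Koehler, Liu and Mossel [5] proved the conjecture on regular trees, for rules that are constant on each level. They showed that the largest tolerable flip probability $\varepsilon(L)$ satisfies
$$L^{-C_d}\le\varepsilon_c-\varepsilon(L)\le L^{-c_d},\tag{1}$$
where $\varepsilon_c$ is the Kesten–Stigum value and $c_d,C_d>0$ are unspecified. Theirs is the closest work to ours. We adopt their plan of tracking the posterior mean, bounding its fourth moment, and showing that a good algorithm makes it nearly Gaussian. We also use their contraction argument for the symmetrized Kullback–Leibler divergence.

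Gu, Roozbehani and Polyanskiy [6] studied the accuracy of unquantized BP just above the threshold, and Yu and Polyanskiy [7] found its leading term. Kanoria and Montanari [8] studied finite alphabets in a different tree model, in which all leaves observe the same bit.

The quantization of a single Gaussian variable is classical. With $L$ levels, its least mean squared error is $(\kappa+o(1))/L^2$ [9]–[11]. This suggests an answer for BP but does not prove it. The input to each quantizer is built from messages that have already been quantized. It can therefore have structure on the scale of one cell, and such structure can change the distortion by a constant factor.

### B. Contributions

Let $\xi(\lambda,L)$ be the largest $\chi^2$-information that an $L$-valued algorithm retains at infinite depth, and let $\lambda_L$ be its reconstruction threshold (Section II-A). Fix $d$ and let
$$L\to\infty,\qquad \lambda\ge1,\qquad L^2(\lambda-1)\to\Delta<\infty.\tag{2}$$
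Our main result is that, for every $d\ge d_0$,
$$L^2\xi(\lambda,L)\to\frac d{d-1}(\Delta-\kappa)_+,\qquad L^2(\lambda_L-1)\to\kappa.\tag{3}$$
To first order, the best quantized algorithm thus performs like exact BP on a tree whose parameter $\lambda$ is smaller by $\kappa/L^2$. In the notation of (1), the gap is $(\kappa+o(1))/(4\sqrt d\,L^2)$.

For every $d\ge2$, we prove
$$(1-1/d)\kappa\le\liminf L^2(\lambda_L-1)\le\limsup L^2(\lambda_L-1)\le\kappa.\tag{4}$$
For $d\in\{2,3,4\}$ the last inequality is strict, so (3) fails for these degrees.

Both conclusions come from one comparison. If the children place some of their levels on a lattice, the parent can exploit it. But a lattice is not the best spacing for a Gaussian, so the children pay for it. For small degrees the gain can exceed the payment. For large degrees we show that it never does, whatever the rules and however fine the lattice.

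We do not compute $d_0$, and for $d<d_0$ we do not determine the exact constant.

Section II defines the model and the algorithms. Section III states their guarantees, and Section IV states the converses. Complete proofs are in the appendices.

## II. Quantized Belief Propagation Algorithms

### A. Definitions

Take a $d$-ary tree of depth $n$. The root spin is uniform on $\{\pm1\}$. Every other spin $\sigma_v$ equals that of its parent with probability $(1+\theta)/2$, independently across edges, where $0<\theta<1$.

**Definition II.1 ($L$-valued algorithm).** Each leaf forms a message by passing its spin through a channel with $L$ outputs. Each other node $v$ forms its message $Y_v$ by passing its children's messages through a channel with $L$ outputs. The channels are arbitrary and may differ from node to node.

The *score* of $v$ is $X_v=\mathbb E[\sigma_v\mid Y_v]$. The posterior mean of $\sigma_v$ given the messages of its children $i=1,\dots,d$ is
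$$\tilde X_v=\frac{\prod_i(1+\theta X_i)-\prod_i(1-\theta X_i)}{\prod_i(1+\theta X_i)+\prod_i(1-\theta X_i)},\tag{5}$$
and $X_v=\mathbb E[\tilde X_v\mid Y_v]$.

Let $\xi_n$ be the supremum of $\mathbb EX_{\rm root}^2$ over algorithms of depth $n$. It is nonincreasing in $n$, because a node of height one together with its leaves acts as a leaf channel. Put
$$\xi(\lambda,L)=\lim_n\xi_n,\qquad \lambda_L=\inf\{\lambda:\xi(\lambda,L)>0\}.$$
The best guess of the root is correct with probability $(1+\mathbb E|X_{\rm root}|)/2$. Hence reconstruction is possible exactly when $\xi>0$. By [2], $\lambda_L\ge1$.

Our algorithms attach to each message a random dither that is independent of the spins. This does not enlarge the model. Fixing all dithers gives an algorithm in the sense of Definition II.1, and by Jensen's inequality some choice does at least as well.

Given a scale $r$, we write $W_v=X_v/r$ and $\tilde W_v=\tilde X_v/r$. The *loss* at $v$ is
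$$\ell_v=L^2\,\mathbb E(\tilde W_v-W_v)^2=L^2\big(\mathbb E\tilde W_v^2-\mathbb EW_v^2\big).\tag{6}$$

Throughout, $N$ is standard normal with density $\gamma$. The letters $C,c$ denote positive absolute constants, which in particular do not depend on $d$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $d$, $\Delta$ and other fixed parameters.

### B. Quantizers employed

A *point density* is a probability density $q$ with finitely many discontinuities such that $q(x)\ge\epsilon(1+|x|)^{-3/2}$ for some $\epsilon>0$. Let $\Lambda$ be its distribution function, and let $M=L-\lceil\sqrt L\rceil$. The *dithered compander* [9], [11] has thresholds at the solutions of $M\Lambda(x)\in U+\mathbb Z$, where $U$ is uniform on $[0,1]$.

If $q$ equals a constant $q_J$ on a bounded interval $J$, we may give the compander a *plateau*. The thresholds in $J$ are then replaced by the endpoints of $J$ and the points of $V+h\mathbb Z$ in $J$. Here $V$ is the *offset* and $h=(1+O(L^{-2}))/(Mq_J)$ is the step. For large $L$ there are at most $L$ cells.

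For the analysis, each cell has a *nominal point* $Z$. It is the midpoint if the cell lies in $[-\ln L,\ln L]$, and otherwise the point of its closure nearest to $0$.

The asymptotic distortion is Bennett's integral
$$B(q)=\int\frac{\gamma(x)}{12\,q(x)^2}\,dx.$$
Let $q_*$ be the $\mathcal N(0,3)$ density and let $w(x)=1/q_*(x)=\sqrt{6\pi}\,e^{x^2/6}$. Then
$$\gamma w^2/12=\kappa q_*,\qquad\text{so that}\qquad B(q_*)=\kappa.\tag{7}$$

### C. Companded belief propagation

> **Algorithm 1: Companded BP** (scale $r$, point density $q$)
>
> 1. Each leaf sends its spin through a binary symmetric channel of correlation $r$, so that $X=\pm r$.
> 2. Each other node computes (5), draws a fresh dither, and sends the cell that contains $\tilde W$.
> 3. At even heights, if $\mathbb EX^2>r^2$, the node replaces its cell, with a fixed probability, by an independent copy drawn given its dither. This multiplies $X$ by a constant. The probability is chosen to make $\mathbb EX^2=r^2$.

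### D. Aligned belief propagation

For $d\in\{2,3,4\}$, put
$$x_1=\sqrt{3\ln(4/d)/(d-1)},\qquad x_2=\sqrt d\,x_1.$$
These points satisfy $w(x_2)=2w(x_1)/\sqrt d$. Fix a small $b>0$. Let $b_1=b$, $b_2=b/2$ and $J_k=[x_k-b_k,x_k+b_k]$.

The density $q_k$ equals $q_*(x_k)$ on $J_k$. Outside $J_k$ it is a multiple of $q_*$, mixed with a multiple of $(1+|x|)^{-3/2}$ small enough to raise $B(q_k)$ by at most $b^6$.

> **Algorithm 2: Aligned BP.** Run Algorithm 1 with the following quantizers.
>
> 1. At odd heights, use $q_1$ with a plateau on $J_1$. The step is $h=w(x_1)/M$, and the offset is independent and uniform on $[0,h)$. Let $\alpha=L^2\,\mathbb E[(W-Z)^2;\tilde W\in J_1]$.
> 2. At the next height, use $q_2$ with a plateau on $J_2$ and step $2\theta h$. If $\alpha\ge b^2$, use an independent uniform offset. Otherwise use
> $$V=\theta\sum_i(V_i+h/2)+\theta h(\zeta+1/2),\tag{8}$$
> where the $V_i$ are the children's offsets and $\zeta\in\{0,1\}$ is a fair bit.

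## III. Accuracy of the Quantized Algorithms

### A. Companded BP

**Theorem III.1 (Accuracy of companded BP).** For every $d\ge2$, under (2),
$$\liminf L^2\xi(\lambda,L)\ge\frac d{d-1}(\Delta-\kappa)_+.$$

*Proof sketch.* Take $r^2=\rho/L^2$. The normalized scores stay close to Gaussian. In units of $L^{-2}$, one level adds $\Delta$ to their variance. The nonlinearity of (5) removes at most $(1-1/d)\rho$, and the quantizer removes at most $B(q)$. The variance is sustained if the balance is positive. See Appendix B. ∎

### B. Aligned BP

**Theorem III.2 (Accuracy of aligned BP).** For each $d\in\{2,3,4\}$ there is $\kappa_d<\kappa$ such that, under (2),
$$\liminf L^2\xi(\lambda,L)\ge\frac d{d-1}(\Delta-\kappa_d)_+.$$

*Proof sketch.* With probability of order $b^d$, all children land on their plateaus. The offset (8) then puts the parent's input a quarter of a cell from a midpoint. Its squared error is $1/16$ of the squared cell width instead of $1/12$. The plateaus cost order $b^3$, or order $b^5$ when $x_1=0$. This settles $d=2$ and $d=4$, and for $d=3$ we compare coefficients. See Appendix B. ∎

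## IV. Converses

### A. All degrees

**Theorem IV.1 (Converse for every degree).** Let $d\ge2$ and $\kappa'=(1-1/d)\kappa$. Under (2),
$$\limsup L^2\xi(\lambda,L)\le\frac d{d-1}(\Delta-\kappa')_+.$$
If $\Delta<\kappa'$, then $\xi(\lambda,L)=0$ for all large $L$.

*Proof sketch.* A nearly optimal algorithm can afford an average loss of at most $\Delta-(1-1/d)L^2\xi$ per level. We show that a loss incurred $j$ levels below a node reduces the distortion at that node by at most $d^{-j}$ times as much. We then apply the Gaussian lower bound $\kappa$ and sum the geometric series. See Appendix C. ∎

### B. Large degrees

**Theorem IV.2 (Sharp converse).** There is an absolute constant $d_0$ such that, for every $d\ge d_0$, Theorem IV.1 holds with $\kappa'=\kappa$.

*Proof sketch.* We define a *roughness* $G_v$ that bounds what node $v$ can save because its input is not Gaussian. The *excess* $e_v=\ell_v-\kappa+2G_v$ is nonnegative.

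A small excess forces the score values to be spaced like $w(x)/L$. This spacing varies with $x$, which limits the peaks of the characteristic function of the score. The limit weakens at high frequencies, but those frequencies are less useful to the parent, and the two effects scale in the same way. As a result, the roughness of a node is at most $C/\sqrt d$ times the excess below it.

This bound is linear in the excess. Summing it over levels shows that the savings cannot cover their cost. See Appendix C. ∎

Theorems III.1, IV.1 and IV.2 give (3) and (4).

## V. Conclusion

On trees of large fixed degree, companded BP is asymptotically optimal among all $L$-valued algorithms, both in threshold and in accuracy throughout the critical window. Reconstruction at $\lambda=1+\delta$ therefore takes $\frac12\log_2(\kappa/\delta)+o(1)$ bits per message as $\delta\downarrow0$. On trees of degree at most four, alignment between successive levels gives a strictly smaller constant.

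We leave open the exact constants for $d=2,3,4$, and whether (3) holds for every $d\ge5$.

## Appendix A. One Step of Belief Propagation

Assume $1\le\lambda\le5/4$. Fix a node, and let $\mathbb E_0$ denote expectation when the children's messages are independent with their true marginal laws. Let $D$ be the density of the true joint law with respect to this product law, and let $S=\theta\sum_iX_i$. The first lemma is a quantitative form of the decoupling in [5].

**Lemma A.1 (Linearization).** Suppose $\mathbb EX_i^2\le2r^2$ for all $i$. Then:

(a) $(\mathbb E\tilde X^4)^{1/2}\le0.9\max_i(\mathbb EX_i^4)^{1/2}+C_1r^2$, with $C_1\ge1$ an absolute constant.

(b) $\mathbb E_0|D-1|\le Cr^2$ and $\mathbb E_0|\tilde X-S|\le Cr^3$.

(c) Put $K=(20C_1)^2$. If also $\mathbb EX_i^4\le Kr^4$ for all $i$, then for every $C^2$ function $\psi$,
$$|\mathbb E\psi(\tilde X)-\mathbb E_0\psi(S)|\le Cr^4\|\psi''\|_\infty.$$

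*Proof.* Given $\sigma_v=\pm1$, the messages have density $\prod_i(1\pm\theta X_i)$. So $D$ is the sum of the monomials $\prod_{i\in T}\theta X_i$ with $|T|$ even, and $D\tilde X$ is the sum of those with $|T|$ odd.

These monomials are orthogonal under $\mathbb E_0$. Let $a=\mathbb E_0S^2\le\min\{\lambda,2\lambda r^2\}$. With norms in $L^2(\mathbb E_0)$,
$$\|D-1\|^2\le\cosh a-1\le Ca^2,\qquad\|D\tilde X-S\|^2\le\sinh a-a\le Ca^3.$$
Now use
$$\tilde X-S=(D\tilde X-S)+(1-D)\tilde X.\tag{9}$$
Since $|\tilde X|\le1$, we get $\|\tilde X-S\|\le Ca$ and $\|\tilde X\|\le C\sqrt a$. Cauchy–Schwarz in (9) then proves (b).

The inequality $\tilde X^2\le S^2+2|\tilde X-S|$ gives $\|\tilde X^2\|\le\|S^2\|+Ca$. Moreover,
$$\mathbb E\tilde X^4\le\|\tilde X^2\|^2+\|D-1\|\,\|\tilde X^2\|,\qquad\|S^2\|^2\le\frac{\lambda^2}d\max_i\mathbb EX_i^4+3a^2.$$
Since $\lambda^2/d<0.81$, this proves (a).

For (c), both variables have mean zero. We may therefore assume $\psi(0)=\psi'(0)=0$ and $|\psi''|\le1$. By (9),
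$$|D\psi(\tilde X)-\psi(S)|\le|D\tilde X-S|(|\tilde X|+|S|)+|D-1|(2\tilde X^2+S^2).$$
Apply Cauchy–Schwarz and the bounds above. ∎

Define the convex function
$$\Phi(x)=x\operatorname{artanh}x-x^2=x^4/3+x^6/5+\cdots,$$
and put $\Phi_v=\mathbb E\Phi(X_v)$ and $I_v=\mathbb EX_v^2+\Phi_v$.

**Lemma A.2 (Information balance).** If $\mathbb EX_i^2=s$ for all children, then
$$\mathbb E\tilde X_v^2\ge\frac{\lambda s}{1+(d-1)\theta^2s}.\tag{10}$$
In general $I_v\le d\theta\operatorname{artanh}\theta$. If all $I_i$ are finite, then
$$I_v+\mathbb E(\tilde X_v-X_v)^2+\theta^2(1-\theta^2)\sum_i\Phi_i\le\theta^2\sum_iI_i.\tag{11}$$

*Proof.* We have $\mathbb E[X_i\mid\sigma_v]=\sigma_v\theta s$. Hence
$$\mathbb E\Big[\tilde X_v\sum_iX_i\Big]=d\theta s,\qquad\mathbb E\Big(\sum_iX_i\Big)^2=ds+d(d-1)\theta^2s^2,$$
and Cauchy–Schwarz gives (10).

For a score $X$, the quantity $4\,\mathbb E[X\operatorname{artanh}X]$ is the symmetrized Kullback–Leibler divergence between the two conditional laws of the message. It adds over conditionally independent messages, so
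$$\mathbb E[\tilde X_v^2+\Phi(\tilde X_v)]=\sum_i\mathbb E[\theta^2X_i^2+\Phi(\theta X_i)].$$
Both remaining claims follow from Jensen's inequality and $\Phi(\theta x)\le\theta^4\Phi(x)$. ∎

## Appendix B. Analyses of the Quantized Algorithms

### A. Proof of Theorem III.1

**Lemma B.1 (Distortion).** For the quantizers of Section II-B and all values of the dither, the nominal point $Z$ of the cell containing $x$ satisfies
$$L^2(x-Z)^2=O\big((1+|x|)^3\big).\tag{12}$$
Suppose that $\tilde W$ converges in law to $N$ with bounded fourth moments. Suppose also that the dither and any offset are uniform and independent of $\tilde W$. Then $L^2\,\mathbb E(\tilde W-Z)^2\to B(q)$.

*Proof.* Every cell has $q$-mass at most $2/M$. Between $x$ and $Z$, the density $q$ is at least $\epsilon(2+|x|)^{-3/2}$. This gives (12).

At a continuity point $x$ of $q$, the cell has width $(1+o(1))/(Lq(x))$, and the position of $x$ within it is asymptotically uniform. So the dither average of $L^2(x-Z)^2$ tends to $1/(12q(x)^2)$, locally uniformly. The bound (12) supplies uniform integrability. ∎

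Since $Z$ is a function of the message, the loss before step 3 of Algorithm 1 is
$$\ell=L^2\,\mathbb E(\tilde W-Z)^2-L^2\,\mathbb E(W-Z)^2.\tag{13}$$
Call an odd height together with the next even height a *block*.

**Lemma B.2 (From loss to accuracy).** Let $r^2=\rho/L^2$, where $\rho>0$ and $\kappa'+(1-1/d)\rho<\Delta$. Suppose that the two losses of a block sum to at most $2\kappa'+o(1)$ whenever the scores $W$ entering it converge in law to $N$. Then $\liminf L^2\xi\ge\rho$.

*Proof.* Let $W_t$ be the normalized score at height $t$, with characteristic function $\varphi_t$. Induction using Lemma A.1(a), Lemma A.1(c) with $\psi(x)=x^2$, and step 3 gives $\mathbb EW_t^2\le2$ and $\mathbb EW_t^4,\mathbb E\tilde W_t^4\le K$.

By (12), all losses are $O(1)$. Thus the variance changes by $O(L^{-2})$ per level, and step 3 multiplies the score by $1-O(L^{-2})$. Lemma A.1(c) and $W=\mathbb E[\tilde W\mid Y]$ now give
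$$\varphi_{t+1}(\omega)=\varphi_t(\omega/\sqrt d)^d+O(\omega^2/L^2).\tag{14}$$
The same estimate holds for the characteristic function of $\tilde W_{t+1}$.

Iterate (14) $k=\lceil\sqrt L\rceil$ times. The accumulated error is $O(k\omega^2/L^2)$. By Lyapunov's central limit theorem, $W_t$ converges in law to $N$ along any sequence of heights $t\ge k$ with $\mathbb EW_t^2\to1$.

We claim that, for large $L$, $\mathbb EW_t^2\ge1-1/L$ at all even heights. Otherwise, along a subsequence, let $t+2$ be the first even height where this fails. Then $t\ge k$, so $W_t$ converges in law to $N$. By (10) and the hypothesis,
$$\mathbb EW_{t+2}^2\ge\min\Big\{1,\ \mathbb EW_t^2+\frac{2(\Delta-(1-1/d)\rho-\kappa')-o(1)}{L^2}\Big\}\ge\mathbb EW_t^2.$$
This is a contradiction, so $\xi\ge(1-1/L)r^2$. ∎

If the scores entering a block converge in law to $N$, then by (14) so do the quantizer inputs at both of its heights. For Algorithm 1, Lemma B.1 and (13) therefore verify the hypothesis of Lemma B.2 with $\kappa'=B(q)$. Mixing $q_*$ with a small multiple of $(1+|x|)^{-3/2}$ makes $B(q)$ arbitrarily close to $\kappa$. This proves Theorem III.1. ∎

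### B. Proof of Theorem III.2

We bound the total loss of a block of Algorithm 2, letting first $L\to\infty$ and then $b\to0$.

*Cost of the plateaus.* On $J_k$, put $t(x)=w(x_k)/w(x)$. Then $y=\int_{J_k}q_*(1/t-1)=O(b^3)$, because the linear term integrates to zero. Expanding the normalizing constant of $q_k$ and using (7) gives
$$B(q_k)\le\kappa+\kappa\int_{J_k}q_*\,(t^2+2/t-3)+O(y^2)+b^6.$$
Since $t^2+2/t-3=(t-1)^2(1+2/t)$, it follows that
$$B(q_k)\le\kappa+\tfrac29\kappa\,q_*(x_k)\,x_k^2\,b_k^3+O(b^4).\tag{15}$$
When $d=4$, we have $x_k=0$ and $t-1=O(b^2)$, so $B(q_k)\le\kappa+O(b^5)$.

*The case $\alpha\ge b^2$.* By (13) and Lemma B.1, the block loses at most $2\kappa-b^2+O(b^3)+o(1)$.

*The case $\alpha<b^2$.* We compare the offset (8) with an independent uniform offset. Let $\mathcal A$ be the event that the inputs of all children lie in $J_1$. It is determined by their messages.

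Outside $\mathcal A$, let $j$ be the first child whose input is not in $J_1$. Its score does not depend on $V_j$. Also, $\theta V_j+\theta h\zeta$ is uniform modulo $2\theta h$. Hence the two offsets give the same expected distortion outside $\mathcal A$. They also agree when $\tilde W\notin J_2$.

Now consider $\mathcal A\cap\{\tilde W\in J_2\}$, omitting the end cells of the plateaus, which have probability $o(1)$. The independent offset gives a conditional expectation of $w(x_2)^2/12+o(1)$ for $L^2(\tilde W-Z)^2$. Under (8), the point $\theta\sum_iZ_i$ is at distance $\theta h/2$ from a midpoint. Therefore
$$L^2(\tilde W-Z)^2\le\frac{w(x_2)^2}{16}+C\min\Big\{1,\ L\Big|\tilde W-\theta\sum_iZ_i\Big|\Big\}+o(1).$$

By Lemma A.1(b), at a cost of $o(1)$ we may treat the children as independent and replace $\tilde W$ by $\theta\sum_iW_i$. Cauchy–Schwarz then bounds the expectation of the middle term on $\mathcal A$ by
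$$O\big(b^{d-1}\sqrt{\alpha b}\,\big)+o(1)=O(b^{d+1/2})+o(1).$$
The probability of $\mathcal A\cap\{\tilde W\in J_2\}$ tends to $(2b\gamma(x_1))^d(P_d+O(b))$. Here $P_d$ is the probability that a sum of $d$ independent uniforms on $[-1,1]$ has absolute value at most $\sqrt d/2$.

So alignment saves at least
$$(2b\gamma(x_1))^d\,P_d\,\frac{w(x_2)^2}{48}-O(b^{d+1/2})-o(1).\tag{16}$$

For $d=2$ and $d=4$, this exceeds the cost of the plateaus when $b$ is small. For $d=3$, we have $x_1^2=\frac32\ln\frac43$ and $P_3=11\sqrt3/32$. In units of $\gamma(x_1)b^3$, the leading term of (16) is $P_3/2>0.29$. The two leading costs in (15) sum to
$$\frac\pi9\,x_1^2\Big(\frac2{\sqrt3}+\frac38\Big)<0.24.$$

Thus, for a small fixed $b$, both cases give a block loss of at most $2\kappa_d+o(1)$ with $\kappa_d<\kappa$. Lemma B.2 completes the proof. ∎

## Appendix C. Converses

### A. A nearly optimal algorithm

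The supremum of $I_{\rm root}$ over algorithms of depth $n\ge1$ is finite and nonincreasing in $n$. Call its limit $r^2$, so that $\xi\le r^2$. Consider any subsequence in (2) along which $r>0$. We will pass to a further subsequence on which $L^2r^2\to\rho<\infty$, and prove
$$\Delta':=\Delta-(1-1/d)\rho\ge\kappa'.\tag{17}$$
This implies both assertions of Theorem IV.1, and of Theorem IV.2.

For each $L$, choose a sufficiently deep algorithm with $I_{\rm root}\ge(1-L^{-3})r^2$. We may assume that every node within distance $L$ of the root satisfies
$$I_v\le(1+L^{-3})r^2,\qquad\mathbb EX_v^4\le Kr^4.$$
The first bound holds at all large heights by the definition of $r$. The second then follows by iterating Lemma A.1(a).

Write $\langle f\rangle_{v,j}$ for the average of $f$ over the descendants of $v$ at distance $j$, and omit $v$ when it is the root. Averaging (11) over levels and telescoping gives, uniformly for $1\le k\le L$,
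$$\sum_{j<k}\Big(\langle\ell\rangle_j+\lambda(1-\theta^2)\frac{L^2}{r^2}\langle\Phi\rangle_{j+1}\Big)\le k(\Delta+o(1)).\tag{18}$$
Also, (11) gives $\langle I\rangle_k\ge\lambda^{-k}I_{\rm root}$. Together with (18) and the upper bound on each $I_v$, this yields
$$\big\langle|\mathbb EW^2-1|\big\rangle_k=O(k/L^2).\tag{19}$$
Since $\Phi_v\ge(\mathbb EX_v^2)^2/3$, the case $k=1$ of (18) and (19) shows that $r^2=O(L^{-2})$.

Identify nodes across different $L$ by their paths from the root. Pass to a subsequence on which $L^2r^2\to\rho$ and the loss of each fixed node converges. Except in the next proof, $\ell_v$ now denotes this limit. Define
$$m_v=\sum_{j\ge0}d^{-j}\langle\ell\rangle_{v,j}.$$
By (18), $\langle\ell\rangle_{v,j}=O(j+1)$ for fixed $v$, so this series converges.

Let $\varphi_v$ be the characteristic function of $W_v$. Let $S_v=d^{-1/2}\sum_iW_i'$, where the $W_i'$ are independent copies of the normalized scores of the children of $v$.

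### B. Gaussian approximation at the scale of a cell

The next proof uses Lindeberg's replacement method. As in Bolthausen [12], the Gaussian terms already inserted smooth the later replacements.

**Lemma C.1.** Fix $v$. Let $|\psi|\le A$, and let $\psi(x)-\beta L^2x^2$ be concave, where $\beta\ge0$. Uniformly over such $\psi$, with $\eta=O((A+\beta)L^{-1}\ln L)$,
$$\mathbb E\psi(N)-\mathbb E\psi(W_v)\le\beta(m_v+o(1))+\eta,\tag{20}$$
$$\mathbb E\psi(N)-\mathbb E\psi(S_v)\le\beta(m_v-\ell_v+o(1))+\eta,\tag{21}$$
$$|\mathbb E\psi(\tilde W_v)-\mathbb E\psi(S_v)|\le\eta.\tag{22}$$

*Proof.* The hypotheses make $\psi$ Lipschitz with constant $L\sqrt{8A\beta}$. So (22) follows from Lemma A.1(b) and $\sqrt d\,\theta=1+O(L^{-2})$.

Let $k=\lceil6\log_dL\rceil$. Starting from $W_v$, traverse $k$ levels below $v$ depth first, ordering the children of each node independently and uniformly at random. We maintain a sum of independent terms.

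- On reaching a node $u$ at distance $j<k$, replace $d^{-j/2}W_u$ by $d^{-j/2}S_u$.
- On reaching a node at distance $k$, replace its term by an independent $\mathcal N(0,d^{-k})$ variable.

The final sum is standard normal. When a node at distance $j$ is reached, the Gaussian terms already inserted have total variance $\tau$, which is uniform on $\{0,1,\dots,d^j-1\}d^{-j}$. We bound the increase in $\mathbb E\psi$ in three cases.

*Distance $j<k$ and $\tau=0$.* There is one such node per level. By conditional Jensen, replacing $W_u$ by $\tilde W_u$ increases $\mathbb E\psi$ by at most $\beta d^{-j}\ell_u$. Replacing $\tilde W_u$ by $S_u$ costs $O((A+\beta)/L)$, as above. Averaged over the order and summed over $j$, these steps cost at most $\beta(m_v+o(1))+\eta$, by dominated convergence.

*Distance $j<k$ and $\tau>0$.* Averaging over the Gaussian terms turns $\psi$ into a function whose second derivative is bounded by $A/\tau$. By Lemma A.1(c), the replacement costs
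$$O\big(d^{-j}A(\ell_u+1)/(\tau L^2)\big).$$
We have $\mathbb E[1/\tau;\tau>0]=O(k)$. So (18) bounds the total by $O(Ak^2/L^2)$.

*Distance $k$.* The first replacement costs $O(L\sqrt{A\beta}\,d^{-k/2})$. For the others, expand to third order. By (19), the variance mismatches cost $O(Ak^2/L^2)$ in total. The smoothed third derivative is $O(L\sqrt{A\beta}/\tau)$, and third moments are bounded. So the remainders sum to $O(kL\sqrt{A\beta}\,d^{-k/2})$.

Adding these bounds proves (20). Omitting the first replacement proves (21). ∎

Applying (20) to sinusoids of arbitrary phase gives, uniformly in $\omega$,
$$|\varphi_v(\omega)-e^{-\omega^2/2}|\le(m_v+o(1))\frac{\omega^2}{2L^2}+o(1).\tag{23}$$
In particular, $W_v$ converges in law to $N$, so $\liminf\mathbb EW_v^4\ge3$. Since $\Phi(x)\ge x^4/3$, the limit of (18) is $\sum_{j<k}\langle\ell\rangle_j\le k\Delta'$. Summation by parts yields
$$\sum_{j\ge0}z^j\langle\ell\rangle_j\le\frac{\Delta'}{1-z},\qquad0<z<1.\tag{24}$$

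**Definition C.1 (Roughness).** Let $G_v$ be the supremum of
$$\limsup_L\big[\mathbb E\psi_L(N)-\mathbb E\psi_L(\tilde W_v)\big]$$
over uniformly bounded sequences $(\psi_L)$ for which $\psi_L(x)-L^2x^2$ is concave.

By (21) and (22),
$$0\le G_v\le m_v-\ell_v=\langle m\rangle_{v,1}/d.\tag{25}$$

### C. Proof of Theorem IV.1

Fix $v$. Call the at most $L$ values of $W_v$ its *code points*, and let $Q(x)$ be the code point nearest to $x$. The code points cut the line into *gaps*. Let $a(x)$ be $L$ times the length of the gap containing $x$, possibly infinite. Define
$$t=a/w,\qquad f=\min\{(t-1)^2,1\}\,(q_*+1/a).$$
The next lemma is a stability form of the Panter–Dite bound [10].

**Lemma C.2 (Spacing).** We have
$$\liminf L^2\,\mathbb E(\tilde W_v-Q(\tilde W_v))^2\ge\kappa-G_v.\tag{26}$$
For every bounded interval $J$,
$$\limsup\,\kappa\int_Jf\le\ell_v+G_v-\kappa.\tag{27}$$

*Proof.* The function $g_A(x)=\min\{A,L^2(x-Q(x))^2\}$ is admissible in Definition C.1. Hence
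$$\mathbb Eg_A(N)\le L^2\,\mathbb E(\tilde W_v-Q(\tilde W_v))^2+G_v+o(1)\le\ell_v+G_v+o(1).\tag{28}$$

On a gap with $a\le2\sqrt A$, the average of $g_A$ is $a^2/12$. On a longer gap, its average is $A/3$ on each end piece of length $\sqrt A/L$, and it equals $A$ elsewhere. Put $t_A=\min\{a,2\sqrt A\}/w$. By (7),
$$\mathbb Eg_A(N)\ge\kappa\int_Jq_*t_A^2-o(1).$$

Each bounded gap contributes $1/L$ to $\int1/a$. So $\int_Jq_*/t_A\le1+|J|/(2\sqrt A)$. If $\sqrt A\ge\sup_Jw$, then on $J$,
$$q_*(t_A^2+2/t_A-3)=q_*(t_A-1)^2(1+2/t_A)\ge f.$$
Combining these estimates,
$$\mathbb Eg_A(N)\ge\kappa\Big(\int_Jf+3\int_Jq_*-2-\frac{|J|}{\sqrt A}\Big)-o(1).$$
Insert this in (28). Let $L\to\infty$, then $A\to\infty$, and then $J\uparrow\mathbb R$, using $f\ge0$. ∎

At the root, (27), (25) and (24) with $z=1/d$ give
$$\kappa\le\ell_{\rm root}+G_{\rm root}\le m_{\rm root}\le\frac{\Delta'}{1-1/d}.$$
This is (17) with $\kappa'=(1-1/d)\kappa$, and it proves Theorem IV.1. ∎

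### D. A small excess excludes resonances

Define the *excess* $e_v=\ell_v-\kappa+2G_v$. By (27), $e_v\ge G_v\ge0$.

In this subsection, fix $e>0$ and a node with $m_v<7$ and $e_v\le e$. We drop the subscript $v$. Then (23) implies
$$\limsup|\varphi(\omega_L)|\le7p/8\quad\text{if }|\omega_L|\to\infty\text{ and }|\omega_L|\le\sqrt p\,L/2.\tag{29}$$

**Lemma C.3.** For large $L$, the integral of $|\varphi|^2$ over every interval of length $L$ is at most $C$.

*Proof.* Divide the line into bins of length $1/L$. Let $\pi_1\ge\pi_2\ge\cdots$ be their probabilities under $W$. At most $L$ are nonzero.

Let $k\le L$ and $u=(L/k)^{1/3}$. Take a smooth function with values in $[0,1]$ that equals $1$ on the $k$ heaviest bins and vanishes beyond distance $u/L$ from them. It can be chosen with second derivative bounded by $CL^2/u^2$. Applying (20) to its negative gives
$$k\pi_k\le C(ku/L+u^{-2})+O(L^{-1}\ln L)\le C(k/L)^{2/3}.$$
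Thus $\sum_k\pi_k^2\le C/L$. For an independent copy $W'$, it follows that $\mathbb P(|W-W'|\le1/L)\le C/L$.

The Fourier transform of $(1-L|x|)_+$ is nonnegative, and it is at least $c/L$ on $[-L,L]$. Integrate $|\varphi|^2$ against any translate of this transform. The result is at most $2\pi\,\mathbb P(|W-W'|\le1/L)$, which proves the lemma. ∎

**Lemma C.4 (One frequency).** There is an absolute $c_0>0$ with the following property. Let $0<p\le1$ and $F\ge1$ satisfy $eF^2\le c_0p^{15}$. If $|\omega_L|\to\infty$ and $|\omega_L|\le FL$, then $\limsup|\varphi(\omega_L)|\le p$.

*Proof.* Write $\omega=\omega_L$. By passing to subsequences and using (29), we may assume $\omega/L\to\nu$ with $\sqrt p/2\le|\nu|\le F$.

*Step 1: replace $W$ by $Q(N)$.* Fix $u\in(0,1)$. Let $\chi$ be a smooth function with values in $[0,1]$ and $|\chi''|\le CL^2/u^2$. Choose it to vanish within $u/L$ of the discontinuities of $Q$, and to equal $1$ beyond distance $3u/L$. There are fewer than $L$ discontinuities, so $\mathbb E[1-\chi(N)]\le3u$.

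Apply Definition C.1, with both signs, to $\chi$ and to the real and imaginary parts of $\chi e^{i\omega Q}$. Their expectations under $\tilde W$ and under $N$ differ by at most $Ce/u^2+o(1)$.

If $\chi(\tilde W)>0$ and $W\ne Q(\tilde W)$, the midpoint of $W$ and $Q(\tilde W)$ is at least $u/L$ from $\tilde W$. So whenever $\chi(\tilde W)>0$,
$$2uL\,|W-Q(\tilde W)|\le L^2\big[(\tilde W-W)^2-(\tilde W-Q(\tilde W))^2\big].$$
The right side is always nonnegative. By (26), its expectation is at most $e+o(1)$. Therefore
$$|\varphi(\omega)-\mathbb Ee^{i\omega Q(N)}|\le C(u+e/u^2+Fe/u)+o(1).\tag{30}$$

*Step 2: the code points are locally almost a progression.* Fix an integer $H\ge1$ and $0<\beta<1/H$. Call $x$ *regular* if every gap meeting
$$[x-2w(x)/L,\ x+(H+2)w(x)/L]$$
satisfies $|a-w(x)|\le\beta$.

Suppose $x$ is irregular and lies in a fixed bounded interval. Let $\mathcal I_x$ be the interval of radius $(H+4)w(x)/L$ around $x$. The offending gap either lies inside $\mathcal I_x$ or covers a length $2w(x)/L$ of it. In both cases, the integral of $q_*+1/a$ over its part in $\mathcal I_x$ is at least $1/L$ for large $L$. On this part, $|t-1|\ge\beta/(2w(x))$. Hence
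$$\int_{\mathcal I_x}f\ge\frac{\beta^2}{4w(x)^2L}.$$

Bound the indicator of irregularity using this inequality, integrate against $\gamma$, and exchange the integrals. The resulting weight on $f$ is at most $CH\gamma w^3/\beta^2$, and $\gamma w^3=12\kappa$ by (7). Using (27) and then enlarging the bounded interval, we obtain
$$\mathbb P(N\text{ is irregular})\le CHe/\beta^2+o(1).$$

If $x$ is regular and more than $H\beta/L$ from every discontinuity of $Q$, then
$$\big|Q(x+jw(x)/L)-Q(x)-jw(x)/L\big|\le H\beta/L,\qquad0\le j<H.\tag{31}$$
The distance condition fails for $N$ with probability at most $H\beta$.

*Step 3: average along the progression.* This is van der Corput's shifting argument [13]. For fixed $j$, the map $x\mapsto x+jw(x)/L$ tends to the identity in $C^1$ on compact sets. So it changes the law of $N$ by $o(1)$ in total variation. Averaging over $j$ and using (31),
$$|\mathbb Ee^{i\omega Q(N)}|\le\mathbb E\Big|\frac1H\sum_{j<H}e^{i\nu jw(N)}\Big|+C\Big(\frac{He}{\beta^2}+FH\beta\Big)+o(1).\tag{32}$$

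The density of $w(N)$ is decreasing on $[w(0),\infty)$. It gives mass at most $C\sqrt y$ to any interval of length $y$. Put $\nu_0=\min\{|\nu|,1\}$. For $0<z\le1$,
$$\mathbb P\big(\operatorname{dist}(\nu w(N),2\pi\mathbb Z)\le z\big)\le C\sqrt{z/|\nu|}+z/\pi\le C\sqrt{z/\nu_0}.$$
Here the first two intervals of the periodic set are bounded directly. Each later interval has at most $z/\pi$ times the mass of the preceding period.

Off this event, the average in (32) is at most $\pi/(Hz)$ in modulus. With $z=\nu_0^{1/3}H^{-2/3}$, the first term of (32) is therefore at most $C(H\nu_0)^{-1/3}$.

Finally, take $u=cp$, $H=\lceil Cp^{-4}\rceil$ and $\beta=cp/(FH)$ with suitable absolute constants. Then (30) and (32) give
$$\limsup|\varphi(\omega)|\le p/2+CeF^2p^{-14}.$$
This is at most $p$ when $c_0$ is small enough. ∎

**Lemma C.5 (All frequencies).** For every $\epsilon\in(0,1)$,
$$\limsup\int_{|\omega|\ge\epsilon L}|\varphi(\omega)|^{34}\,(L/\omega)^2\,d\omega\le Ce.$$

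*Proof.* Let $\mathcal R_p=\{\omega:|\omega|\ge\epsilon L,\ |\varphi(\omega)|\ge p\}$ and $T_L(p)=\int_{\mathcal R_p}(L/\omega)^2d\omega$. We claim that, for each $p\in(0,1]$,
$$\limsup T_L(p)\le Ce\,p^{-33}.\tag{33}$$
Define $F>0$ by $eF^2=c_0(p^2/4)^{15}$.

Suppose $F<1$, so that $e\ge cp^{30}$. By (29), for large $L$ the set $\mathcal R_p$ avoids $|\omega|\le\sqrt p\,L/2$. By Lemma C.3, it has measure at most $C/p^2$ in each interval of length $L$. Hence $T_L(p)\le Cp^{-3}$, which gives (33).

Suppose $F\ge1$. Apply Lemma C.4 with $p^2/4$ in place of $p$, and use (23) for bounded frequencies. For large $L$, this gives
$$|\varphi(\omega)|\le p^2/2\qquad\text{for }3/p\le|\omega|\le FL.$$
In particular, $\mathcal R_p$ avoids $|\omega|\le FL$.

We count the remaining peaks by the Halász–Montgomery argument [13]. Let $\omega_1,\dots,\omega_k\in\mathcal R_p$ be $3/p$-separated points in an interval of length $FL$. For suitable complex numbers $z_j$ of modulus one,
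$$k^2p^2\le\Big|\mathbb E\sum_jz_je^{i\omega_jW}\Big|^2\le\sum_{j,j'}|\varphi(\omega_j-\omega_{j'})|\le k+k^2p^2/2.$$
So $k\le2/p^2$, and $\mathcal R_p$ has measure at most $12/p^3$ in that interval. Summing over such intervals gives $T_L(p)\le Cp^{-3}F^{-2}$, which is (33).

The integral in the lemma equals $34\int_0^1p^{33}T_L(p)\,dp$. Lemma C.3 gives the uniform bound $T_L(p)\le C/(\epsilon p)^2$. The reverse Fatou lemma and (33) complete the proof. ∎

### E. Proof of Theorem IV.2

**Lemma C.6 (Roughness of the parent).** Let $e\ge0$. If at least $102$ children $i$ of $v$ satisfy $m_i<7$ and $e_i\le e$, then $G_v\le Ce/\sqrt d$.

*Proof.* It suffices to treat $e>0$. Let $\psi=\psi_L$ be admissible in Definition C.1, with $|\psi|\le A$. By (22), we may replace $\tilde W_v$ by $S_v$.

Fix $\epsilon\in(0,1)$. Let $\chi$ be a smooth even function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\psi_0$ be the convolution of $\psi$ with the kernel whose Fourier transform is $\chi(\omega/(\epsilon L))$. Then $|\psi_0|\le CA$ and $|\psi_0''|\le CA\epsilon^2L^2$. By (21),
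$$\mathbb E\psi_0(N)-\mathbb E\psi_0(S_v)\le CA\epsilon^2m_v+o(1).\tag{34}$$

To bound the remainder, let $T$ have finite variance and characteristic function $\phi$. Let $R$ be the function with Fourier transform
$$-\big(1-\chi(\omega/(\epsilon L))\big)\,\phi(\omega)/\omega^2.$$
Fourier inversion, applied to this transform and to its second derivative, gives for large $L$
$$(1+x^2)|R(x)|\le C\int_{|\omega|\ge\epsilon L}\big(|\phi|+|\phi'|+|\phi''|\big)\,\omega^{-2}\,d\omega.$$

The distributional derivative $\psi''$ is a signed measure bounded above by $2L^2\,dx$, and $\psi'=O(L)$. So for large $L$, its total variation on each unit interval is at most $5L^2$. Two integrations by parts give $\mathbb E(\psi-\psi_0)(T)=\int R\,\psi''(dx)$. Hence
$$|\mathbb E(\psi-\psi_0)(T)|\le C\int_{|\omega|\ge\epsilon L}\big(|\phi|+|\phi'|+|\phi''|\big)(L/\omega)^2\,d\omega.\tag{35}$$

For $T=N$, this is $o(1)$. For $T=S_v$, divide the children into three groups, each containing $34$ of the given children. Then $\phi=\phi_1\phi_2\phi_3$, and each group sum has variance at most $2$. Every term of $\phi$, $\phi'$ and $\phi''$ has an undifferentiated factor, so
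$$|\phi|+|\phi'|+|\phi''|\le C(|\phi_1|+|\phi_2|+|\phi_3|).$$

By the arithmetic–geometric mean inequality, each $|\phi_g(\omega)|$ is at most an average of terms $|\varphi_i(\omega/\sqrt d)|^{34}$ over given children $i$. Substitute $\omega=\sqrt d\,\omega'$ and apply Lemma C.5. This bounds (35) by $Ce/\sqrt d+o(1)$.

Combine this with (34) and let $\epsilon\to0$. ∎

Assume $d\ge204$. For a node $u$, put $\hat e_u=\sum_{j\ge0}d^{-j}\langle e\rangle_{u,j}$. Since $\ell\le\kappa+e$ at every node, we have $m_u\le2\kappa+\hat e_u$. We claim that every node $v$ satisfies
$$G_v\le\frac C{\sqrt d}\,\langle\hat e\rangle_{v,1}.\tag{36}$$

Write $E=\langle\hat e\rangle_{v,1}$. If $E\ge1/2$, then (25) gives $G_v\le(2\kappa+E)/d\le CE/d$. If $E<1/2$, at least half of the children have $\hat e_i\le2E$. These children satisfy $e_i\le2E$ and $m_i\le2\kappa+1<7$, so Lemma C.6 applies. This proves (36).

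Average (36) over level $j$, multiply by $z^j$ with $z=3/4$, and sum over $j$. All series converge, because the level averages are $O(j+1)$. Since the excesses are nonnegative,
$$\sum_jz^j\langle G\rangle_j\le\frac C{\sqrt d}\sum_{i\ge0}d^{-i}z^{-i-1}\sum_jz^j\langle e\rangle_j\le\frac{C_2}{\sqrt d}\sum_jz^j\langle e\rangle_j,$$
where $C_2$ is an absolute constant.

Let $d_0=\max\{204,\lceil4C_2^2\rceil\}$. For $d\ge d_0$,
$$\sum_jz^j\big(\langle\ell\rangle_j-\kappa\big)=\sum_jz^j\big(\langle e\rangle_j-2\langle G\rangle_j\big)\ge0.$$
By (24), this gives $\Delta'\ge\kappa$. That is (17) with $\kappa'=\kappa$, and Theorem IV.2 follows. ∎

## References

[1] H. Kesten and B. P. Stigum, "Additional limit theorems for indecomposable multidimensional Galton–Watson processes," *Ann. Math. Statist.*, vol. 37, 1966.

[2] P. M. Bleher, J. Ruiz, and V. A. Zagrebnov, "On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice," *J. Stat. Phys.*, vol. 79, 1995.

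[3] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, "Broadcasting on trees and the Ising model," *Ann. Appl. Probab.*, vol. 10, 2000.

[4] E. Mossel, "Recursive reconstruction on periodic trees," *Random Structures & Algorithms*, vol. 13, 1998.

[5] V. Jain, F. Koehler, J. Liu, and E. Mossel, "Accuracy-memory tradeoffs and phase transitions in belief propagation," in *Proc. Conference on Learning Theory*, 2019, arXiv:1905.10031.

[6] Y. Gu, H. Roozbehani, and Y. Polyanskiy, "Broadcasting on trees near criticality," in *Proc. IEEE ISIT*, 2020, arXiv:2005.07801.

[7] Q. Yu and Y. Polyanskiy, "Broadcasting on trees near criticality: Perturbation theory," in *Proc. IEEE ISIT*, 2021.

[8] Y. Kanoria and A. Montanari, "Subexponential convergence for information aggregation on regular trees," arXiv:1104.2939, 2011.

[9] W. R. Bennett, "Spectra of quantized signals," *Bell Syst. Tech. J.*, vol. 27, 1948.

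[10] P. F. Panter and W. Dite, "Quantization distortion in pulse-count modulation with nonuniform spacing of levels," *Proc. IRE*, vol. 39, 1951.

[11] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[12] E. Bolthausen, "Exact convergence rates in some martingale central limit theorems," *Ann. Probab.*, vol. 10, 1982.

[13] H. Iwaniec and E. Kowalski, *Analytic Number Theory*. American Mathematical Society, 2004.
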